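# Residual-Weighted Randomized Jacobi without an Envelope: A Linear Delay Window and the Sharp Full-Step Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-weighted Jacobi relaxes component $k$ of a symmetric positive definite system with probability proportional to $|r_k|^\ell$. Coleman's asynchronous theorem for $\ell=2$ assumes that the inverse participation ratio (IPR) of the residual stays in a known envelope on every run. It bounds one epoch and admits full steps only for delays $\tau=O(\sqrt n)$. We remove the envelope. If the step is shortened only on components whose selection probability exceeds a constant times $1/(\tau\lambda_{\max})$, the expected squared error contracts at a rate of order $\lambda_{\min}/(n+\tau\lambda_{\max})$. This holds for every unit-diagonal system, every initial iterate and every $0<\ell\le2$, with consistent or inconsistent reads. Coleman's theorem is a special case of the underlying bound.

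We then locate the stability threshold of the unmodified full-step method with $\ell=2$. For well-conditioned matrices on graphs of polynomial growth, started from a delocalized residual, the threshold is
$$\tau_*(n)=n\exp\Big(-\sqrt{\tfrac{4\ln3}{3}\,\ln n}\Big)$$
up to polylogarithmic factors. Below it, every fixed read schedule attains the synchronous worst-case rate bound asymptotically. Just above it, lockstep execution blows up with high probability on every such problem.

**Keywords:** asynchronous iterative methods, randomized Jacobi, residual-weighted sampling, delay threshold

## 1 Introduction

Coordinate relaxation suits asynchronous hardware because each step changes one unknown. With uniform sampling, concurrent workers rarely interfere, and sparse systems tolerate delays proportional to the dimension [2, 3]. Sampling with
$$P(k)=\frac{|r_k|^\ell}{\sum_i|r_i|^\ell}$$
directs work toward large residual components. It also directs different workers toward the same components.

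Coleman [1] analyzed this tradeoff for $\ell=2$ through the IPR $\nu^2(r)=n\|r\|_4^4/\|r\|_2^4$. His main theorem assumes $\nu_{\min}^2\le\nu^2\le\nu_{\max}^2$ along every possible run and certifies delays of order $\sqrt n/\nu_{\max}$. He identifies the gap between this assumption and the dynamics as the main open problem. He also asks about the factor $\sqrt n$ lost relative to uniform sampling, inconsistent reads, other exponents and the chaining of epochs.

We address these questions in two ways. First, a step size computed from the selection probability removes the need for any assumption on the trajectory. Second, for a class of problems defined by the input data alone, we show that this step size equals one throughout the run, with high probability, for delays up to $n^{1-o(1)}$.

The full-step method fails somewhat before the delay reaches order $n$, and the cause is a rare event. Four workers that commit the same stale component triple its magnitude, which makes the next collision more likely. The threshold $\tau_*$ is the delay at which one of the $n$ components is likely to complete a whole sequence of such triplings. We prove that no other collision pattern is more efficient, so the constant in $\tau_*$ does not depend on the matrix.

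Proposition 1 is quoted from [1]. The remaining results are proved here. The paper

1. proves an all-iterations bound with additive dependence on the delay, which contains the main theorem of [1] (Theorem 3 and Corollary 4);
2. extends the bound to mixed-time and refreshed reads (Theorem 5);
3. proves matching stability and instability results for the full-step method (Theorem 10).

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 treat controlled and full steps, and Section 6 concludes. The instability proof is in Appendix A.

## 2 Related Work

Asynchronous relaxation goes back to Chazan and Miranker [5]. Avron, Druinsky and Gupta [2] obtained rates for uniform sampling, building on the sequential bound of Leventhal and Lewis [6]. Carson and Ma [3] allow general inconsistent reads. In their shared-memory model, with $\rho=\|A\|_\infty/n$ and under side conditions on the delay, they obtain a rate of order $\lambda_{\min}/(n(1+\sqrt{\rho\tau}+\rho\tau))$. Both asynchronous analyses use independent uniform directions. Theorem 5 attains at least this order with residual-dependent sampling, and its proof uses Carson and Ma's splitting of the missed updates into drift and martingale parts.

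Sequential residual-weighted sampling was analyzed by Gower et al. [7] and Steinerberger [8]. The only asynchronous analysis we know is [1]. That paper also observes divergence and conjectures that repeated commits of one stale value cause it. The companion study [4] maps a stability boundary for the Kaczmarz method experimentally. Neither paper proves a threshold.

Several of our tools are established. Step sizes matched to sampling probabilities underlie expected separable overapproximation for synchronous methods [9], including adaptive ones [10]. Lyapunov functions that charge for pending updates appear in [11] and [3]. Our local energy uses exponential weights in the manner of Combes and Thomas [12], and a Neumann-series version of the inverse decay estimate of [13].

## 3 Background

### 3.1 Setup and Notation

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite with unit diagonal. Then $|A_{il}|\le1$ and $\lambda_{\min}\le1\le\lambda_{\max}$. Put $\kappa=\lambda_{\max}/\lambda_{\min}$ and
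$$e^{(j)}=x^{(j)}-A^{-1}b,\qquad r^{(j)}=-Ae^{(j)},\qquad E_j=\mathbb E\|e^{(j)}\|_A^2 .$$
We assume $r^{(0)}\ne0$. The basis vectors are $e_1,\dots,e_n$, and $\circ$ is the entrywise product.

As in [1], a *schedule* is a sequence of read times $\max(0,j-\tau)\le s(j)\le j$ fixed in advance, with $\tau\ge1$. Step $j$ reads $\tilde r=r^{(s(j))}$. It draws $k_j$ with probabilities $p_k\propto|\tilde r_k|^\ell$ (uniformly if $\tilde r=0$) and commits
$$x^{(j+1)}=x^{(j)}+\xi_j,\qquad \xi_j=\delta_je_{k_j},\qquad\delta_j=\beta_{k_j}\tilde r_{k_j}.\tag{1}$$
The *full-step* method has $\beta\equiv1$. The *lockstep* schedule with $T$ workers is $s(j)=T\lfloor j/T\rfloor$, and it has $\tau=T-1$.

Let $\mathcal F_j$ be generated by $k_0,\dots,k_{j-1}$. Quantities with a negative step index are zero.

We use three standard probabilistic facts.

- *Ville's inequality.* A nonnegative supermartingale started at $M_0$ ever reaches $x$ with probability at most $M_0/x$.
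- *Chernoff bounds* [14]. A binomial $X$ with mean $\mu$ has $P(X\le\mu/2)\le e^{-\mu/8}$, and $P(X\ge x)\le2^{-x}$ for $x\ge6\mu$.
- *Poisson approximation* [15]. The laws $\mathrm{Bin}(T,p)$ and $\mathrm{Poisson}(Tp)$ are within total variation distance $p$.

### 3.2 The Envelope Bound

Let $\rho_2$ be the largest Euclidean norm of a row of $A$.

**Proposition 1 (Coleman [1]).** *Take $\ell=2$ and $\beta\equiv1$. Suppose that, on every run, each nonzero residual read before step $m$ has $\nu^2\in[\nu_{\min}^2,\nu_{\max}^2]$. If $\theta:=\tau\nu_{\max}\rho_2/\sqrt n<1/2$ and $m\ge n\ln2/(\nu_{\max}^2\lambda_{\max})$, then*
$$E_m\le\Big(1-\frac{\nu_{\min}^2}{\nu_{\max}^2}\,\frac{1-2\theta}{2\kappa(1+2\theta)}\Big)E_0 .$$

Without an envelope, [1] prescribes $\beta=1/(1+2\rho_2\tau)$. The resulting epoch bound corresponds to a per-step rate of order $\lambda_{\min}/(n(1+\rho_2\tau))$.

A useful envelope cannot hold on every run indefinitely. Consider lockstep execution with $T\ge3$ and a component with $r^{(0)}_k\neq0$. With positive probability the first $t$ rounds select only $k$, leaving the residual
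$$r^{(0)}+\big((1-T)^t-1\big)r_k^{(0)}Ae_k .$$
Its IPR tends to $\nu^2(Ae_k)$, which is of order $n$ for sparse $A$. This is why Section 4 controls the step and Section 5 works with high probability.

## 4 Step-Size Control without an Envelope

Let the *load vector* be $h=\lambda_{\max}p$ or $h=|A|p$, where $|A|$ is the entrywise absolute value. In both cases $h_k\ge p_k$, and
$$\|p\circ v\|_A^2\le\sum_kp_kh_kv_k^2\qquad\text{for all }v.\tag{2}$$
For the second choice, (2) follows from $2|v_kv_l|\le v_k^2+v_l^2$. Given $0<\theta<1/2$, set
$$\beta_k=\min\Big\{1,\frac{\theta}{\tau h_k}\Big\}.\tag{3}$$

**Lemma 2 (Progress under step control).** *If $0<\ell\le2$ and $h=\lambda_{\max}p$, then*
$$\sum_kp_k\beta_k\tilde r_k^2\ge\frac{\|\tilde r\|_2^2}{n+\tau\lambda_{\max}/\theta}.$$

*Proof.* With $c=\tau\lambda_{\max}/\theta$ we have $\beta_k\ge1/(1+cp_k)$, and
$$\sum_k\frac{p_k\tilde r_k^2}{1+cp_k}-\frac{\|\tilde r\|_2^2}{n+c}=\frac1{n+c}\sum_k(np_k-1)\frac{\tilde r_k^2}{1+cp_k}.$$
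Since $\ell\le2$, both factors in the last sum are nondecreasing in $|\tilde r_k|$. The first factor sums to zero, so Chebyshev's sum inequality shows that the sum is nonnegative. ∎

### 4.1 Convergence Theorem

**Theorem 3 (Consistent reads).** *Consider (1) with the steps (3). Suppose $\alpha>0$ satisfies*
$$\lambda_{\min}\sum_kp_k\beta_k\tilde r_k^2\ge\alpha\|\tilde r\|_2^2\tag{4}$$
*at all steps $j<m$. Then*
$$E_m\le\Big(1-\frac{1-2\theta}{1+2\theta}\,\alpha\Big)^mE_0.$$
*In particular, for $0<\ell\le2$ and $h=\lambda_{\max}p$, every $m\geq 0$ satisfies*
$$E_m\le\Big(1-\frac{1-2\theta}{1+2\theta}\cdot\frac{\lambda_{\min}}{n+\tau\lambda_{\max}/\theta}\Big)^mE_0.\tag{5}$$

*Proof.* Let $P_j=\mathbb E\sum_kp_k\beta_k\tilde r_k^2$, evaluated at step $j$. By (4), $P_j\ge\alpha E_{s(j)}$. Since $p_k\beta_k\le\theta/\tau$, condition (4) at $j=0$ also gives $\alpha\tau\le\theta$.

*Step 1: Interference.* Expanding the energy and using $\beta_k\le1$ gives
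$$E_{j+1}\le E_j-P_j+2\sum_{i=s(j)}^{j-1}\mathbb E(\xi_i,\xi_j)_A .$$
The conditional mean $g_j=\mathbb E[\xi_j\mid\mathcal F_j]=p\circ\beta\circ\tilde r$ is $\mathcal F_{s(j)}$-measurable. For $s(j)\le i<j$, conditioning first on $\mathcal F_j$ and then on $\mathcal F_i$ therefore gives $\mathbb E(\xi_i,\xi_j)_A=\mathbb E(g_i,g_j)_A$. By (2) and (3), $\mathbb E\|g_j\|_A^2\le(\theta/\tau)P_j$. Hence
$$E_{j+1}\le E_j-(1-\theta)P_j+\frac\theta\tau\sum_{i=1}^\tau P_{j-i}.$$

*Step 2: A decreasing quantity.* Put $V_j=E_j+\frac\theta\tau\sum_{i=1}^\tau(\tau+1-i)P_{j-i}$. Step 1 gives $V_{j+1}\le V_j-(1-2\theta)P_j$. Consequently
$$\alpha V_j\le\alpha V_{s(j)}\le P_j+\alpha\theta\sum_{i=1}^{2\tau}P_{j-i}.\tag{6}$$

*Step 3: Weighted summation.* Let $\mu=\alpha(1-2\theta)/(1+2\theta)$ and $z=1/(1-\mu)$. Since $2\tau\mu\le2\theta(1-2\theta)\le1/4$, we have $z^{2\tau}\le4/3$. Sum the inequality
$$z^{j+1}V_{j+1}-z^jV_j\le z^{j+1}\big(\mu V_j-(1-2\theta)P_j\big)$$
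over $j<m$ and insert (6). This gives
$$z^mV_m-V_0\le\Big[\frac\mu\alpha\Big(1+\frac83\theta^2\Big)-(1-2\theta)\Big]\sum_{j<m}z^{j+1}P_j\le0,$$
because $\frac83\theta^2\le2\theta$. Now use $E_m\le V_m$ and $V_0=E_0$. Lemma 2 then gives (5). ∎

With $\theta=1/4$ the rate in (5) is $\lambda_{\min}/(3n+12\tau\lambda_{\max})$. Delays of order $n/\lambda_{\max}$ thus cost only a constant factor, even for a point-source right-hand side.

**Corollary 4 (The envelope case).** *Under the envelope and delay hypotheses of Proposition 1, with no restriction on $m$,*
$$E_m\le\Big(1-\frac{1-2\theta}{1+2\theta}\cdot\frac{\nu_{\min}^2\lambda_{\min}}n\Big)^mE_0 .$$
*This implies Proposition 1.*

*Proof.* Take $h=|A|p$. Then $h_k\le\rho_2\|p\|_2\le\rho_2\nu_{\max}/\sqrt n=\theta/\tau$, so (3) gives $\beta\equiv1$. Condition (4) holds with $\alpha=\nu_{\min}^2\lambda_{\min}/n$. For $m$ as in Proposition 1, the factor is at most $2^{-x}\le1-x/2$, where
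$$x=\frac{\nu_{\min}^2(1-2\theta)}{\nu_{\max}^2\kappa(1+2\theta)}\in[0,1].\qquad∎$$

### 4.2 Inconsistent Reads

We now let step $j$ compute $p$ and $\beta$ from a vector $\tilde r$, and commit $\delta_j=\beta_{k_j}\hat r_{k_j}$ from a possibly different vector $\hat r$. Component $k$ of either vector has the form
$$r_k^{(j)}+\sum_{i\in J}(A\xi_i)_k,\qquad J\subseteq\{j-\tau,\dots,j-1\}.$$
The set $J$ of missed updates is fixed in advance. It may depend on $j$, on $k$ and on which vector is being read. This models both mixed-time gathers and re-reading the selected component.

**Theorem 5 (Inconsistent reads).** *In this model, take $0<\ell\le2$, $h=\lambda_{\max}p$ and $\theta=1/20$. Then, for every $m$,*
$$E_m\le\Big(1-\frac{\lambda_{\min}}{8(n+20\tau\lambda_{\max})}\Big)^mE_0.$$

*Proof.* At step $j$ write $r=r^{(j)}$, $q_k=p_k\beta_k$ and $|v|_q^2=\sum_kq_kv_k^2$. Note that $q_k\le\bar q:=\theta/(\tau\lambda_{\max})$. Put
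$$P_j=\mathbb E|r|_q^2,\qquad D_j=\mathbb E|\hat r|_q^2,\qquad X_j=\frac{2\theta(1+\theta)}\tau\sum_{i=1}^\tau D_{j-i}.$$

*Step 1: Read errors.* The conditional mean of $\xi_j$ is $g_j=q\circ\hat r$. We have $\mathbb E\|A\xi_j\|_2^2\le\lambda_{\max}D_j$ and $\mathbb E\|Ag_j\|_2^2\le\lambda_{\max}^2\bar qD_j$. Orthogonality of the martingale differences $\xi_i-g_i$ gives
$$\mathbb E\Big(\sum_{i\in J}(A\xi_i)_k\Big)^2\le2\sum_{i=j-\tau}^{j-1}\mathbb E\big[(A\xi_i)_k^2+\tau(Ag_i)_k^2\big].$$
Summing over $k$ shows that $\bar q\,\mathbb E\|\tilde r-r\|_2^2$ and $\bar q\,\mathbb E\|\hat r-r\|_2^2$ are both at most $X_j$.

*Step 2: One-step bound.* The conditional expected change in energy is at most
$$-2\sum_kq_k\hat r_kr_k+|\hat r|_q^2=|\hat r-r|_q^2-|r|_q^2 .$$
Thus $E_{j+1}\le E_j-P_j+X_j$. Let $N=n+1/\bar q$ and $\alpha=\lambda_{\min}/N$. Lemma 2 and Step 1 give
$$\alpha E_j\le\frac{\mathbb E\|r\|_2^2}N\le2\mathbb E|\tilde r|_q^2+2X_j\le4P_j+6X_j,\qquad D_j\le2P_j+2X_j .$$
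It follows that $E_{j+1}\le(1-\alpha/8)E_j-\frac14(D_j-9X_j)$.

*Step 3: Summation.* Let $z=1/(1-\alpha/8)$. Since $\alpha\tau\le\theta$, we have $z^\tau\le160/159$, and so $18\theta(1+\theta)z^\tau<1$. Hence $\sum_{j<m}z^{j+1}(D_j-9X_j)\ge0$. Multiplying Step 2 by $z^{j+1}$ and summing gives $z^mE_m\le E_0$. ∎

## 5 The Full-Step Iteration

From now on $\ell=2$, $\beta\equiv1$ and reads are consistent. We call indices *sites*, and write $B(k,\rho)$ for the ball of radius $\rho$ about $k$ in the graph of $A$.

**Assumption 1 (Input data).** For a fixed $d\ge1$ and some $L\ge\ln n$,
$$|B(k,\rho)|\le(1+\rho)^d\ \text{ for all }k,\rho,\qquad\kappa\le L,\qquad\|r^{(0)}\|_\infty\le L\|r^{(0)}\|_2/\sqrt n .$$

The `fem` problem of [1], a tridiagonal mass matrix with Gaussian right-hand side, satisfies this after scaling with $L=\ln n$ and high probability. So does a grid Laplacian with a fixed positive shift and a flat right-hand side.

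Scale so that $\|r^{(0)}\|_2^2=n$, and put $\Delta=2^d$. Each row has at most $\Delta$ nonzeros, $\lambda_{\max}\le\Delta$, and $\lambda_{\min}\ge1/L$. Exponents written $O(1)$ depend only on $d$. We take $n$ large in terms of $d$, and larger than each quantity $L^{O(1)}$ below. The hypotheses of Theorem 10 will ensure this.

Fix $1/L\le\varepsilon<1$, and let $t_\varepsilon$ be the first $j$ with $\|e^{(j)}\|_A\le\varepsilon\|e^{(0)}\|_A$. Set
$$m=\lceil nL^2\rceil,\qquad t^*=\min\big\{m,\ t_\varepsilon,\ \inf\{t:\|r^{(t)}\|_\infty>n\}\big\}.$$
For $j<t^*$, the normalizer of the sampling distribution satisfies
$$Z_j:=\|r^{(s(j))}\|_2^2\ge\lambda_{\min}\varepsilon^2E_0\ge n/L^3.\tag{7}$$

For a set $B$ of sites, step $j$ is *$B$-exposed* if one of the preceding $\tau$ steps selected a site of $B$. It is *$B$-close* if, in addition, $k_j\in B$. Finally, put
$$\omega=3^{1/3},\qquad c_*=4\ln\omega=\tfrac43\ln3 .$$

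### 5.1 Local Estimates

There are three obstacles. Up-to-date relaxations might concentrate the residual on their own. Collisions become more likely as a component grows. Finally, an arbitrary pattern of stale reads might amplify the error faster than repeated tripling. The next three lemmas deal with these in turn.

**Lemma 6 (No concentration without collisions).** *There are an integer $R_0$ and a number $K\ge1$, both $L^{O(1)}$, with the following property. Fix a site $k$, and let $H_t$ count the $B(k,R_0+1)$-close steps before time $t$. With probability at least $1-n^{-3}$, for all $t\le t^*$:*

1. *site $k$ is selected at most $K(1+H_t)$ times before time $t$;*
2. *if $H_t=0$, then $|r^{(t)}_k|\le K$.*

*Proof.* *Step 1: A local energy.* For $0<\gamma\le1/(4L)$, let $w_i=e^{-\gamma\,\mathrm{dist}(k,i)}$ and $W=\mathrm{diag}(w)$. For an error vector $z$ with residual $r=-Az$, put
$$N=\|Wz\|_A,\qquad\Phi=1+N^2,\qquad\psi=(AW-WA)z,\qquad F=\sum_iw_i^2r_i^4 .$$
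Write $G_{il}=e^{-\mathrm{dist}(i,l)/L}$. The series $A^{-1}=\lambda_{\max}^{-1}\sum_{t\ge0}(I-A/\lambda_{\max})^t$ gives $|(A^{-1})_{il}|\le LG_{il}$. Polynomial growth gives
$$\sum_lG_{il}\le L^{O(1)},\qquad\sum_iw_i^2G_{il}\le L^{O(1)}w_l^2 .$$
Neighboring sites satisfy $|w_l-w_i|\le2\gamma w_i$. By Cauchy–Schwarz,
$$\max_{l\in B(i,1)}z_l^2\le L^{O(1)}\sum_lG_{il}r_l^2,\qquad\psi_i^2\le\gamma^2L^{O(1)}w_i^2\sum_lG_{il}r_l^2 .$$
These exponents do not depend on $\gamma$. Choose $\gamma=L^{-O(1)}$ small enough, sum over $i$, and use $2r_i^2r_l^2\le r_i^4+r_l^4$. We obtain
$$N^2\le L^{O(1)}\|Wr\|_2^2,\qquad\|\psi\|_2^2\le L^{-4}\|Wr\|_2^2,\qquad\sum_ir_i^2\psi_i^2\le L^{-4}F.\tag{8}$$
Since $AWz=\psi-Wr$, it follows that
$$r_k^2\le\|Wr\|_2^2\le4\Delta N^2.\tag{9}$$
Also $F\ge\|Wr\|_2^4/\sum_iw_i^2$, and $\sum_iw_i^2\le L^{O(1)}$. Hence there is $\eta=L^{-O(1)}$, which we take at most $L^{-6}$, such that
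$$F\ge16\eta\,r_k^2N^2.\tag{10}$$

*Step 2: One step $j<t^*$.* A relaxation at $i$ that uses the current value $r_i$ changes $N^2$ by
$$-w_i^2r_i^2+2w_ir_i\psi_i\le-\tfrac12w_i^2r_i^2+2\psi_i^2 .$$
So $0<\Phi'/\Phi\le1-u+v$, where $u=w_i^2r_i^2/(2\Phi)$ and $v=2\psi_i^2/\Phi$. By (8) and (9), $v\le L^{-3}$. Since $1-u+v\le(1+v)(1-u/2)$ and $u<2$,
$$(\Phi'/\Phi)^L\le1+2Lv-u/2\le2.\tag{11}$$

Let $R_0=\lceil10L/\gamma\rceil$. Outside $B(k,R_0)$ we have $w_i\le n^{-10}$. An update there, stale or not, changes $N$ by at most $n^{-9}$. It therefore multiplies $\Phi^L$ by at most $1+1/m$. These sites contribute at most $n^{-15}$ to $F$.

Suppose step $j$ is not $B(k,R_0+1)$-exposed. Then its read is current on $B(k,R_0)$. Averaging (11) with the weights $r_i^2/Z_j$ and using (7)–(10) gives
$$\mathbb E\big[(\Phi_{j+1}/\Phi_j)^L\mid\mathcal F_j\big]\le1+\frac2m-\frac F{8Z_j\Phi_j}\le1+\frac2m-2\eta p_k+\frac{8\eta\Delta}{Z_j}\le1+\frac3m-2\eta p_k .$$

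*Step 3: A supermartingale.* Set $\chi_j=1$ at $B(k,R_0+1)$-close steps. At all other steps set
$$\chi_j=(\Phi_{j+1}/\Phi_j)^L(1+\eta)^{\mathbf 1[k_j=k]}.$$
At an unexposed step, the extra factor adds at most $2\eta p_k$ to the expectation, by (11). An exposed step that is not close updates outside the ball. In every case $\mathbb E[\chi_j\mid\mathcal F_j]\le1+3/m$.

By Ville's inequality, with probability at least $1-n^{-3}$ we have $\prod_{j<t}\chi_j\le e^3n^3\le e^{4L}$ for all $t\le t^*$. At a close step, $\|r^{(j+1)}\|_\infty\le2n$, so (8) gives $\Phi_{j+1}/\Phi_j\le n^5\le e^{5L}$. If $Q_t$ counts the selections of $k$ before time $t$, then
$$\Phi_t^L(1+\eta)^{Q_t-H_t}\le e^{4L+5L^2H_t}\Phi_0^L .$$
Since $\Phi_t\ge1$ and $\Phi_0\le L^{O(1)}$, this gives the first claim. For $H_t=0$ it gives $\Phi_t\le e^4\Phi_0$, and the second claim follows from (9). ∎

**Lemma 7 (Probability of collisions).** *Fix a set $B$, an integer $Q'$ and levels $u_1,\dots,u_h$. Consider the event that the first $Q'$ steps selecting a site of $B$ include $B$-close steps $j_1<\dots<j_h<t^*$ with $|\delta_{j_a}|\le u_a$ for all $a$. Its probability is at most*
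$$\prod_{a=1}^h\frac{Q'\tau|B|L^3u_a^2}n .$$

*Proof.* These steps are among the first $Q'\tau$ exposed steps. Whether step $j$ is exposed is determined by $\mathcal F_j$. By (7), the conditional probability that a step $j<t^*$ selects a site of $B$ with $|\delta_j|\le u$ is at most $|B|L^3u^2/n$. Fix the ranks of $j_1,\dots,j_h$ among the exposed steps and condition successively. Then sum over the at most $(Q'\tau)^h$ choices of ranks. ∎

**Lemma 8 (Growth under stale projections).** *Let $P_0,P_1,\dots$ be orthogonal projections in an inner product space. Let $v_{a+1}=v_a-P_av_{\sigma(a)}$, where $0\le\sigma(a)\le a$ is arbitrary. Then $\|v_a\|\le\omega^{a-1}\|v_0\|$ for all $a\ge1$.*

*Proof.* Normalize $\|v_0\|=1$, and put $M_a=\max_{i\le a}\|v_i\|$. A step with $\sigma(a)=a$ does not increase the norm, and $\|I-P_0-P_1\|\le1$. Thus $M_1=M_2=1$, $M_3\le2\le\omega^2$ and $M_4\le M_3+M_2\le\omega^3$.

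Let $a\ge4$, and suppose $M_i\le\omega^{i-1}$ for $1\le i\le a$. Apart from $\sigma(a)=a$, there are four cases.

- If $\sigma(a)=a-1$, then $v_{a+1}=(I-P_a)v_{a-1}-P_{a-1}v_{\sigma(a-1)}$. Its norm is at most $2M_{a-1}$.
- If $\sigma(a)=a-2$ and $\sigma(a-1)=a-1$, then $\|v_a\|\le\|v_{a-1}\|$. Again $\|v_{a+1}\|\le2M_{a-1}$.
- If $\sigma(a)=a-2$ and $\sigma(a-1)\le a-2$, then $v_{a+1}=(I-P_a)v_{a-2}-P_{a-2}v_{\sigma(a-2)}-P_{a-1}v_{\sigma(a-1)}$. Its norm is at most $3M_{a-2}$.
- If $\sigma(a)\le a-3$, then $\|v_{a+1}\|\le M_a+M_{a-3}\le\frac43\omega^{a-1}$.

Each bound is at most $\omega^a$, because $2\le\omega^2$, $3=\omega^3$ and $4/3\le\omega$. ∎

### 5.2 From Local Estimates to an Envelope

Define the following quantities, all of size $L^{O(1)}$:
$$H=\lceil3L\rceil,\qquad R=(H+1)(2R_0+3),\qquad V=(1+R)^d,$$
$$Q=K(1+H),\qquad Q'=\lceil VQ\rceil+1,\qquad u_0=V(L^2+K^2).$$
For $y>0$, let $h=\lceil y/(2\ln\omega)\rceil$ and $U=u_0\omega^h$, so that $U^2\le L^{O(1)}e^y$. There is $C_1=C_1(d)$ such that $\tau\le nL^{-C_1}e^{-y}$ implies
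$$Q'\tau VL^5U^2/n\le1/e.\tag{12}$$

A site $i$ is *calm at time $t$* if $|r_i^{(j)}|\le U$ for all $j\le t$ and it was selected at most $Q$ times before time $t$. Every site is calm at time $0$. A site $k$ is a *seed* if, for some $t<t^*$, all of $B(k,R)$ is calm at time $t$ but $k$ is not calm at time $t+1$.

**Proposition 9 (Seeds are rare).** *If $\tau\le nL^{-C_1}e^{-y}$, each site is a seed with probability at most $e^{-y^2/c_*}+n^{-2}$.*

*Proof.* Let $B=B(k,R)$.

*Step 1: Exceptional events.* We exclude three events.

- Lemma 6 fails at some site of $B$. This has probability at most $Vn^{-3}$.
- The event of Lemma 7 occurs with $H$ levels all equal to $U$. By (12), this has probability at most $e^{-H}\le n^{-3}$.
- The event of Lemma 7 occurs with the $h+1$ levels $u_0,u_0\omega,\dots,u_0\omega^h$. By (12), this has probability at most $\prod_{i=0}^h\omega^{-2i}\le\omega^{-h^2}\le e^{-y^2/c_*}$.

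Suppose none of them occurs and $B$ is calm at a time $t<t^*$. At most $Q'$ of the steps $j\le t$ select a site of $B$, and each such step has $|\delta_j|\le U$. Hence fewer than $H$ of them are $B$-close. By Lemma 6, $k$ is selected at most $Q$ times before time $t+1$. It remains to bound $|r_k^{(t+1)}|$.

*Step 2: A collision-free shell.* For $\rho=a(2R_0+3)$ with $1\le a\le H$, the shells
$$\{i:|\mathrm{dist}(k,i)-\rho|\le R_0+1\}$$
are disjoint subsets of $B$. One of them receives no $B$-close step $j\le t$. Fix its radius $\rho$.

Lemma 6 now applies, with no close steps, at every site on the sphere $\mathrm{dist}(k,\cdot)=\rho$. Up to time $t+1$, each such site is selected at most $K$ times, and its residual has magnitude at most $K$. The increments on the sphere therefore have total magnitude at most $VK^2$.

*Step 3: Growth inside the shell.* Let $\Omega=B(k,\rho-1)$. Let $\Pi$ be the $A$-orthogonal projection onto $\mathrm{span}\{e_i:i\in\Omega\}$, and put $v_j=\Pi e^{(j)}$. Then
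$$|r_i^{(j)}|\le\|v_j\|_A\quad(i\in\Omega),\qquad\|v_0\|_A\le\frac{\|r^{(0)}_\Omega\|_2}{\sqrt{\lambda_{\min}}}\le VL^2 .$$
A step in $\Omega$ gives $v_{j+1}=v_j-Pv_{s(j)}$, where $P$ is the $A$-orthogonal projection onto $e_{k_j}$. A step on the sphere adds a vector of norm at most $|\delta_j|$. Any other step leaves $v_j$ unchanged.

Fix the realized selections. By linearity, $v_j$ is the sum of the responses to $v_0$ and to each vector added from the sphere. For one response, group the subsequent steps in $\Omega$ into maximal clusters whose consecutive gaps are at most $\tau$. Every read in a cluster sees all earlier clusters. A read made before the vector was added sees zero, and so acts as the zero projection.

Lemma 8 therefore applies to each cluster. All members of a cluster except the first are $\Omega$-close. Writing $h(j)$ for the number of $\Omega$-close steps before time $j$, we obtain
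$$\|v_j\|_A\le u_0\,\omega^{h(j)}\qquad(j\le t+1).$$

In particular, the $a$-th $\Omega$-close step has $|\delta|\le u_0\omega^{a-1}$. If $|r_k^{(t+1)}|>U$, there are at least $h+1$ such steps. They are also $B$-close, so the third excluded event occurs. This contradiction shows that $k$ is calm at time $t+1$. ∎

### 5.3 Threshold Theorem

Recall that $\tau_*=n\exp(-\sqrt{c_*\ln n})$.

**Theorem 10 (Full-step delay threshold).** *For each $d$ there is a constant $C$ such that the following hold under Assumption 1, for all $n$ sufficiently large in terms of $d$.*

*(a) Let $1\le\tau\le L^{-C}\tau_*$ and $1/L\le\varepsilon<1$. For every schedule and every $j\ge0$,*
$$P(t_\varepsilon>j)\le\varepsilon^{-2}\Big(1-\Big(1-\frac1L\Big)\frac{\lambda_{\min}}n\Big)^j+e^{-\sqrt{\ln n}}.$$

*(b) Let $\ln L=o(\sqrt{\ln n})$, and use the lockstep schedule with $L^C\tau_*\le T\le ne^{-\sqrt{\ln n}}$. With probability $1-o(1)$ there is a step $j$ such that*
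$$n^{1+1/(5d)}\le j<t_{1/2}\qquad\text{and}\qquad\|e^{(j)}\|_A\ge\exp\big(n^{1/(5d)}\big)\|e^{(0)}\|_A .$$

*Proof.* For (a), apply Proposition 9 with $y=\sqrt{c_*\ln n}+1$ and $C\ge C_1+1$. The probability that any seed exists is at most
$$\exp\big(-2\sqrt{(\ln n)/c_*}\big)+1/n\le e^{-1.6\sqrt{\ln n}}+1/n .$$

Suppose there is no seed. By induction, all sites are calm through time $t^*$. Since $U\le n$ by (12), we have $t^*=\min(m,t_\varepsilon)$. By (7) and (12), every step before $t^*$ satisfies
$$\tau\lambda_{\max}\max_ip_i\le\tau\Delta L^3U^2/n\le\theta:=1/(8L).$$
Run the controlled iteration (3), with this $\theta$ and load vector $\lambda_{\max}p$, on the same random draws. It coincides with the full-step iteration through time $t^*$.

By (12), $\tau\lambda_{\max}/\theta\le n/(2L)$. The rate in (5) is therefore at least $(1-1/L)\lambda_{\min}/n$. Markov's inequality for the controlled iteration proves the claim for $j\le m$.

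For $j>m$, use $P(t_\varepsilon>j)\le P(t_\varepsilon>m)$. At $m$ the Markov term is at most $L^2e^{1-L}\le n^{-1/2}$. Together with the seed probability, this is less than $e^{-\sqrt{\ln n}}$.

Part (b) is proved in Appendix A. ∎

The proof derives an envelope from the data. With high probability, every residual read before $\min(m,t_\varepsilon)$ has
$$\nu^2\le n\max_ip_i\le L^{O(1)}e^{\sqrt{c_*\ln n}}.$$
For polylogarithmic $L$, the two parts of the theorem meet up to a polylogarithmic factor. Table 1 compares the results with [1].

| | Coleman [1] | This paper |
|---|---|---|
| Rate without an envelope (order) | $\lambda_{\min}/(n(1+\rho_2\tau))$ | $\lambda_{\min}/(n+\tau\lambda_{\max})$ |
| Scope of that rate | one epoch, $\ell=2$, consistent reads | all steps, $0<\ell\le2$, also inconsistent reads |
| Full-step hypothesis | envelope on every run | input data only (Assumption 1) |
| Full-step delay window | $O(\sqrt n/\nu_{\max})$ | $\tau_*/L^{O(1)}$ |
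| Matching instability result | none | at $L^{O(1)}\tau_*$ |

*Table 1. Guarantees for asynchronous residual-weighted Jacobi.*

### 5.4 Limitations

As in [1], the read schedules are independent of the sampled components. Theorem 10 is asymptotic, and we have not optimized $C$, so it does not predict a critical thread count at a given $n$. It is uninformative for unshifted Laplacians and point sources, where $L$ is a power of $n$. Theorems 3 and 5 do cover those problems. Part (b) proves growth over a finite horizon, not divergence for all time.

## 6 Discussion and Conclusion

Residual weighting need not reduce the tolerable delay by a factor of $\sqrt n$. Shortening only the steps on heavily sampled components gives a delay window of order $n/\lambda_{\max}$ on every system. Under Assumption 1 with polylogarithmic $L$, even the unmodified method tolerates delays $n^{1-o(1)}$. Its failure at that scale confirms, in the lockstep model, the collision mechanism conjectured in [1].

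Two questions remain open: the full-step threshold for ill-conditioned elliptic problems, and how far refreshing the selected component moves the threshold.

## Appendix A Detailed Proof of Theorem 10(b)

Take $\varepsilon=1/2$ and $C\ge23$. "With high probability" means with probability $1-o(1)$. Put $y_1=\ln(n/T)$, so that
$$\sqrt{\ln n}\le y_1\le\sqrt{c_*\ln n}-C\ln L,\qquad\sqrt{c_*}<1.22 .$$
A round of $T$ steps maps $r$ to $r'=r-A(X\circ r)$. Here $X$ is multinomial, with means $\mu_i=Tr_i^2/\|r\|_2^2$.

Step 1 of Lemma 6 gives $\|A^{-1}\|_\infty\le L^{a_0}$ for some $a_0=a_0(d)$. Set
$$\Gamma_0=L^{a_0+3},\qquad\sigma_0=L\sqrt{n/T},\qquad D=\lfloor n/(TL^6)\rfloor=n^{o(1)}.$$
Number the rounds from zero. Let $\iota$ be the first round that starts with $\|r\|_\infty\ge\Gamma_0\sigma_0$, and let $\iota'=\min(\iota,D)$.

As long as at most $n/L^5$ distinct sites have been selected,
$$\|r\|_2^2\ge n/2\qquad\text{and}\qquad\|e\|_A^2\ge E_0/2.\tag{13}$$
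For the first bound, at most $\Delta n/L^5$ residual entries have changed, and each initially had square at most $L^2$. For the second, minimizing the energy over the selected coordinates $\Omega$ lowers it by at most $\|r_\Omega^{(0)}\|_2^2/\lambda_{\min}\le n/L^2$, whereas $E_0\ge n/\Delta$.

During the first $\iota'$ rounds, (13) holds and $\|r\|_\infty\le(1+T)\Gamma_0\sigma_0\le n$. Hence all steps in these rounds precede $t^*$.

*Step 1: Few sites lose calmness.* Define calmness using $y=0.9\sqrt{\ln n}$. Proposition 9 applies, and $TU^2/n\le e^{-0.09\sqrt{\ln n}}$. Since $1-0.81/c_*<0.448$, with high probability there are at most $n^{0.45}$ seeds.

Let $R'=HR+1$. If $B(k,R')$ is calm at the start of a round before $\iota'$, its expected number of selections in that round is at most $2T(1+R')^dU^2/n\le1/e$. It receives $H$ or more selections with probability at most $e^{-H}\le n^{-3}$. With high probability this happens for no $k$ and no such round.

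Suppose $k$ loses calmness in a round that starts with $B(k,R')$ calm, and that this ball contains no seed. A non-seed can lose calmness only after a site within distance $R$ has done so. Following this relation backward from $k$ gives $H$ sites of $B(k,(H-1)R)$ that lose calmness at distinct steps of the same round. Each of these steps selects a site within distance one of the site concerned. This gives $H$ selections in $B(k,R')$, which we have excluded.

Thus every site that loses calmness lies within $R'$ of a seed, or of a site that was not calm when the round began. By induction, up to the start of round $\iota'$ the number of non-calm sites is at most
$$n^{0.45}(1+DR')^d\le\sqrt n .$$

*Step 2: The norm stays bounded.* The conditional expected change in energy over a round is
$$-\sum_i\mu_ir_i^2+T(T-1)\|p\circ r\|_A^2\le\sum_i\mu_ir_i^2(\Delta\mu_i-1).$$
Before round $\iota'$, a calm site contributes a nonpositive term, and any other site contributes at most $n^{o(1)}$.

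Stop at $\iota'$, or earlier if a round starts with more than $\sqrt n$ non-calm sites. Each round then has drift at most $n^{1/2+o(1)}\le E_0/D$. So the energy at the start of round $t$, plus $(1-t/D)E_0$, is a nonnegative supermartingale up to this stopping time.

By Ville's inequality and Step 1, with high probability the energy is at most $LE_0$ at the start of every round up to and including $\iota'$. At those times,
$$\|r\|_2^2\le L\kappa n\le L^2n=T\sigma_0^2.\tag{14}$$

*Step 3: A large component appears.* We show that $\iota<D$ with high probability. Let $a_*$ be the least integer with $3^{a_*}/2\ge\Gamma_0\sigma_0$. Then $a_*\le\sqrt{\ln n}$.

At least $3n/(4L^2)$ sites have $|r^{(0)}_k|\ge1/2$. Among them, choose greedily $n_0=\lfloor ne^{-4\sqrt{\ln n}}\rfloor$ sites at mutual distance greater than $2a_*+2$. Place a token of stage $0$ on each. At the start of every round, apply two rules to a token of stage $a$ at site $k$.

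- If $|r_k|<3^a/2$, remove the token.
- Otherwise, if $a<a_*$ and some $i\in B(k,1)$ has $|r_i|\ge3^{a+1}/2$, move the token to $i$, increase its stage by one, and repeat. The choice $i=k$ is allowed.

Each token moves at most $a_*$ times, so their neighborhoods stay disjoint. Before round $\iota$, no token has stage $a_*$.

Consider a round before $\iota'$ that starts with (14). The token neighborhoods have total sampling probability at most $\varpi=L^{O(1)}n_0/T$, and $D\varpi=o(1)$. By Poisson approximation of their total count, the counts $X_i$ on these neighborhoods are within total variation $\varpi$ of independent Poisson variables with means $\mu_i$. We first compute under that Poisson law.

Put $g_a=9^aT/n$. A token of stage $a$ at $k$ has $\mu_k\ge g_a/(4L^2)$, and $\mu_i\le5g_a$ on $B(k,1)$. The value $r_k'$ depends only on the counts in $B(k,1)$. We claim that
$$P(|r_k'|<|r_k|)\le\varrho_a:=\min(1,Lg_a),$$
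$$P(|r_k'|\ge3|r_k|)\ge\pi_a:=L^{-13}\min(1,g_a)^4 .$$

The first event requires a selection in $B(k,1)$, which gives the first bound. If $g_a\le1$, the second bound follows from the event that $X_k=4$ and all other counts in $B(k,1)$ vanish.

If $g_a>1$, condition on those other counts. At most six consecutive values of $X_k$ give $|r'_k|<3|r_k|$. A Poisson variable of mean $\mu$ avoids any six given values with probability at least an absolute constant times $\min(1,\mu)^6$. Indeed, for large $\mu$ all its atoms are at most $1/12$, and for bounded $\mu$ one of $0,\dots,6$ is available. Since $\mu_k\ge1/(4L^2)$, the claim follows.

Let $\zeta=L^8g_0\le1$. Give a removed token the value $0$, and give a token of stage $a$ the value
$$f_a=\prod_{i=a}^{a_*-1}\frac{\pi_i}{\pi_i+\varrho_i+\zeta}.$$
Its next value is at least
$$f_a\mathbf 1[|r_k'|\ge|r_k|]+(f_{a+1}-f_a)\mathbf 1[|r_k'|\ge3|r_k|].$$
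Under the Poisson law, these lower bounds are independent across tokens. Each has mean at least
$$(1-\varrho_a)f_a+\pi_a(f_{a+1}-f_a)=(1+\zeta)f_a .$$
Under the true law, therefore,
$$Y_t=\prod_{\text{tokens}}\big(1-(1+\zeta)^{-t}\cdot\text{value in round }t\big)\in[0,1]$$
has conditional drift at most $\varpi$ in each round considered.

We have $Y_0\le e^{-n_0f_0}$. Also $Y_D\ge1/2$, since $(1+\zeta)^D\ge n^2$. By optional stopping, the probability that all $D$ rounds precede $\iota$ and start with (14) is at most $2e^{-n_0f_0}+2D\varpi$.

The $i$-th factor of $f_0$ is at least $L^{-22}\min(1,g_i)^3$, and
$$3\sum_{i\ge0}(y_1-i\ln9)_+\le3y_1+\frac{3y_1^2}{2\ln9}=3y_1+\frac{y_1^2}{c_*}.$$
The range of $y_1$ gives $\ln n-y_1^2/c_*\ge C\sqrt{\ln n}\,\ln L$. Hence
$$\ln(n_0f_0)\ge(C-22)\sqrt{\ln n}\,\ln L-O(\sqrt{\ln n})\to\infty .$$
Together with Step 2, this shows that $\iota<D$ with high probability.

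*Step 4: Growth persists.* Call a state *separated* if there are a set $S$ and a number $\sigma>0$ such that
$$\max_{i\notin S}|r_i|\le\sigma,\qquad\sum_{i\notin S}r_i^2\le T\sigma^2,\qquad\Gamma:=M/\sigma\ge\Gamma_0,$$
where $M=\|r\|_\infty$. By Steps 1–3 and $U\le\sigma_0$, round $\iota$ starts in such a state. There we take $\sigma=\sigma_0$ and let $S$ be the set of at most $\sqrt n$ non-calm sites.

Consider a separated state with $|S|\le n^{0.8}$. Its largest mean count satisfies
$$g=\frac{TM^2}{\|r\|_2^2}\ge\tfrac12\min\{T/|S|,\Gamma^2\}\ge\tfrac12\Gamma_0^2 .$$
By the Chernoff bounds, with probability at least $1-n^{-2}$, a largest component is selected at least $g/2$ times, and $X_i\le6(L+\mu_i)$ for all $i$. Since $X\circ r=A^{-1}(r-r')$,
$$M'\ge\Big(\frac g{2L^{a_0}}-1\Big)M\ge\frac{gM}{4L^{a_0}}\ge2M .$$

Let $S'$ consist of $S$ and its neighbors. Outside $S$ we have $\mu_i\le g/\Gamma^2$. So outside $S'$,
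$$|r_i'|\le\sigma\big(1+6\Delta(L+g/\Gamma^2)\big).$$
At most $\Delta T$ residual entries change in the round. The first two separation conditions therefore hold for $S'$ with $\sigma'=L^2(1+g/\Gamma^2)\sigma$. Moreover,
$$\frac{\Gamma'}\Gamma\ge\frac{\min(g,\Gamma^2)}{8L^{a_0+2}}\ge2 .$$
Thus the next state is separated, and both $M$ and $\Gamma$ have at least doubled.

With high probability this continues for $t_1=\lfloor n^{1/(4d)}\rfloor$ rounds, because $|S|\le\sqrt n(1+t_1)^d\le n^{0.8}$ throughout. After the first $H$ of these rounds, $\Gamma\ge n^2$. Each later round then selects a site outside its set $S$ with probability at most $T^2/\Gamma^2\le n^{-2}$.

With high probability, the total number of distinct selected sites is therefore at most $TD+TH+n^{0.8}\le n/L^5$. By (13), the error has never been halved.

Finally, take $j=T(\iota+t_1)\ge n^{1+1/(5d)}$. At this step $\|e^{(j)}\|_A^2\ge4^{t_1}/\Delta$, whereas $E_0\le Ln$. This proves the stated growth. ∎
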